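# Finite-Time Tip Regulation and Optimal Decay Rates in Output-Feedback Boundary Control of Thermally Loaded Slender Timoshenko Beams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A turbine blade under thermal and aerodynamic loads can be modeled by $2\times2$ hyperbolic PIDEs that lie between two ODEs and form a loop with a heat equation. For this class, Wang and Wang obtained exponential convergence of the distal ODE state (the blade tip) and ultimate boundedness of the other states. As they do, we assume known coefficients and disturbance frequencies, and a controllable and observable distal ODE. For any $T>\varepsilon_1+2\varepsilon_2$, where $\varepsilon_1,\varepsilon_2$ are the transport times, we construct a linear time-invariant finite-memory output feedback that, started from rest, makes the distal state exactly zero after time $T$. It needs no temperature sensor and no controllability or observability of the heat equation. We also determine how fast the whole state can approach its steady motion. The optimal exponential rate is that of the first heat mode failing one of two explicit scalar tests. Finite-time convergence under finite-gain feedback is possible if and only if no mode fails and an explicit thermal index $\iota$ is finite. Every settling time above $2\varepsilon_1+\max\{2\varepsilon_2,\iota\}$ is then achieved. Outside a discrete set of values of one actuator coefficient, neither time threshold can be lowered by any causal finite-gain output feedback.

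## I. Introduction

### A. Motivation

Airflow destabilizes an aero-engine blade, temperature gradients bend it, and the motion of its tip changes the heat it receives. Wang and Wang [1] modeled these effects by a slender Timoshenko beam coupled with a heat equation, and embedded the model in a general class of hyperbolic-parabolic systems. Their main theorem [1, Theorem 3] gives an output feedback under which the tip converges exponentially, all signals are ultimately bounded, and the undisturbed loop is exponentially stable.

That design leaves the heat equation unchanged in the target system, so its overall decay rate cannot exceed the first heat eigenvalue $\kappa_0\pi^2$. Conduction in a blade is much slower than wave propagation. We therefore ask whether the tip, and even the temperature field, can be settled exactly on the time scale of the waves.

### B. Finite-time boundary control

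Finite-time stabilization of $2\times2$ hyperbolic systems is classical [2], and its minimal time is known [3]. Finite-time output regulation for such systems was obtained in [4]. With ODEs at both boundaries, the compensator of [5] gives exponential stability. The heat equation can be stabilized in finite time by time-varying state feedback [6]. For finite-dimensional plants, delays allow time-invariant deadbeat controllers and observers [7], [8].

### C. Control of coupled hyperbolic-parabolic PDEs

Backstepping designs for mixed systems, from [9] to the general bidirectional couplings of [10], give exponential stability. Lhachemi, Prieur and Trélat [11] obtain any prescribed exponential rate for a wave-heat cascade, under modal controllability and observability conditions and with a temperature measurement. Controllability of such cascades is studied in [12], [13]. These plants differ from the one considered here, in which the heat equation is driven only through the distal ODE and is seen only through the hyperbolic subsystem.

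### D. Main Contribution

All results concern the general plant of [1], under Assumptions 1 and 2 below. Settling times refer to a controller started from rest. Other controller initial states add a fixed finite time.

1) Compared with [1], exponential convergence of the tip is replaced by exact regulation after any time $T>\varepsilon_1+2\varepsilon_2$. The temperature sensor and the observability assumption on the disturbance model are removed.

2) Compared with the exponential results of [1], [10], [11], one time-invariant output feedback can remove infinitely many heat modes in finite time. We give a necessary and sufficient condition for finite-time convergence of the whole state under finite-gain feedback. When it fails, we find the optimal exponential rate.

3) In contrast to the hyperbolic results [2]–[4], the settling time can be dictated by the thermal coupling. When the condition in 2) holds, the infimal settling time under finite-gain feedback is $2\varepsilon_1+\max\{2\varepsilon_2,\iota\}$, provided that $\iota\ge2\varepsilon_2$ or that the actuator coefficient $c_0$ avoids a discrete set. The index $\iota$ can be arbitrarily large.

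Several tools are borrowed. Integration of a hyperbolic system in the space direction comes from flatness-based control [14]. Assigning a closed-loop response of finite duration by interpolation is the idea of continuous-time deadbeat control [7]. Our interpolation lemma is a form of the Fattorini–Russell construction [15], with double nodes as in [16]. Minimal times caused by small modal coefficients go back to Dolecki [17]; see also [18].

### E. Organization

Section II derives an input-output form of the plant. Sections III and IV construct the control kernels and the observer. Section V contains the main theorem and its converse, and Section VI applies them to the blade. Section VII concludes. Longer proofs are in the Appendix.

### F. Notation

- $M$ denotes a positive constant that may change from line to line, $\partial=d/dt$, and $\mathbb N=\{1,2,\dots\}$.
- $\delta_t$ is the Dirac measure at $t$, $*$ is convolution in time, and $\hat f(s)=\int e^{-st}f(dt)$. All measures have at most exponential growth.
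- **(F1)** A measure on $[0,\infty)$ with an atom $c\neq0$ at $0$ has a convolution inverse on $[0,\infty)$, with atom $1/c$ at $0$. Indeed, with the weight $e^{-\sigma t}$ and $\sigma$ large, the rest of the measure has variation less than $|c|$, so a Neumann series applies.
- **(F2)** If a measure $\mathfrak n$ is supported in $[t_1,t_2]$ and $\hat{\mathfrak n}(s_0)=0$, then $\hat{\mathfrak n}(s)/(s-s_0)$ is the transform of the bounded function $\int_{(-\infty,t]}e^{s_0(t-r)}\mathfrak n(dr)$, which is also supported in $[t_1,t_2]$.

## II. The Beam-Heat System and Its Input-Output Form

### A. Model

The general plant of [1] is

$$\dot z=c_0z+\bar c\,\xi(1,t)+U,\tag{1}$$

$$\varepsilon_1\eta_t=-\eta_x+c_1(x)\xi+\int_0^x\big(f_{11}(x,r)\eta(r,t)+f_{12}(x,r)\xi(r,t)\big)dr+\psi_1,\tag{2}$$

$$\varepsilon_2\xi_t=\xi_x+c_2(x)\eta+\int_0^x\big(f_{21}(x,r)\eta(r,t)+f_{22}(x,r)\xi(r,t)\big)dr+\psi_2,\tag{3}$$

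$$\xi(1,t)=-q_1\eta(1,t)+q_0z,\qquad \eta(0,t)=y+CX,\tag{4}$$

$$\dot X=AX+By,\tag{5}$$

$$u_t=\kappa_0u_{xx},\qquad u(0,t)=qd+pX,\qquad u(1,t)=0,\tag{6}$$

$$\dot d=A_dd,\tag{7}$$

for $x\in[0,1]$, where $y(t)=\xi(0,t)$ and

$$\psi_i=g_i(x)y+D_i(x)X+G_i(x)d+\mu_i(x)u+\int_0^xf_{i3}(x,r)u(r,t)\,dr .$$

Here $X\in\mathbb R^n$, $n\geq1$, is the tip state, $z$ the actuator state, $u$ the temperature, and $d$ the finite-dimensional disturbance state. The coefficient functions are $C^1$ up to the boundary, $\varepsilon_1,\varepsilon_2,\kappa_0>0$, and $q_0q_1\ne0$. We put $\tau=\varepsilon_1+\varepsilon_2$.

**Assumption 1.** $A_d$ is diagonalizable and its eigenvalues lie on the imaginary axis.

**Assumption 2.** $(A,B)$ is controllable and $(A,C)$ is observable.

Both assumptions hold throughout. Our controller measures only $y$ and $CX$. In [1], $u(0,t)$ is also measured and $(A_d,q)$ must be observable.

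The state $\mathcal X=(z,\xi,\eta,X,u,d)$ lies in the space $\mathcal H$ of tuples with $\xi,\eta,u\in H^1(0,1)$ that satisfy the boundary conditions in (4) and (6). The product norm is denoted by $\|\cdot\|$.

**Lemma 1.** For $\mathcal X(0)\in\mathcal H$ and $U\in L^2_{\rm loc}$, the plant has a unique solution $\mathcal X\in C([0,\infty);\mathcal H)$. Its hyperbolic boundary traces are in $H^1_{\rm loc}$, $u\in H^1_{\rm loc}([0,\infty);L^2)$, and

$$\sup_{t\le1}\|\mathcal X(t)\|+\|y\|_{H^1(0,1)}\le M\big(\|\mathcal X(0)\|+\|U\|_{L^2(0,1)}\big).$$

*Proof.* See Appendix A. ∎

### B. Reformulation

With $W=(\xi,\eta)^T$, equations (2), (3) become an evolution in $x$:

$$W_x=\Lambda W_t+\Sigma(x)W+\int_0^xF(x,r)W(r,t)\,dr+\Psi,\qquad W(0,\cdot)=\begin{pmatrix}y\\y+CX\end{pmatrix},\tag{8}$$

where

$$\Lambda=\begin{pmatrix}\varepsilon_2&0\\0&-\varepsilon_1\end{pmatrix},\quad\Sigma=\begin{pmatrix}0&-c_2\\c_1&0\end{pmatrix},\quad F=\begin{pmatrix}-f_{22}&-f_{21}\\f_{12}&f_{11}\end{pmatrix},\quad\Psi=\begin{pmatrix}-\psi_2\\\psi_1\end{pmatrix}.$$

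**Lemma 2.** There are matrix measures $R(x,r)$, $0\le r\le x\le1$, of uniformly bounded variation and supported in $[-\varepsilon_2(x-r),\varepsilon_1(x-r)]$, such that every solution satisfies

$$W(x,\cdot)=R(x,0)*W(0,\cdot)+\int_0^xR(x,r)*\Psi(r,\cdot)\,dr\tag{9}$$

for $t\ge\varepsilon_1$. Conversely, for continuous data given for all $t\in\mathbb R$, (9) solves (8). For $r<x$, the atoms of $R(x,r)$ at the left and right ends of the above interval are $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$.

*Proof.* See Appendix B. ∎

By (1) and (4),

$$q_0U=(\partial-c_0)\big(\xi(1,\cdot)+q_1\eta(1,\cdot)\big)-q_0\bar c\,\xi(1,\cdot).\tag{10}$$

Inserting (9) into (10) and delaying by $\varepsilon_2$ defines a linear time-invariant operator $\mathcal L$ with

$$q_0U(t-\varepsilon_2)=\mathcal L(y,X,u,d)(t)\qquad\text{for a.e. }t>\tau.\tag{11}$$

The operator $\mathcal L$ convolves $y$, $X$, $d$, $u(r,\cdot)$ and their first time derivatives with measures on $[0,\tau]$ of uniformly bounded variation, and integrates the terms in $u$ over $r$. The terms of (9) with $r>0$ have no mass at the extreme delays. Hence the measure $\mathfrak m$ acting on $\dot y$ satisfies

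$$\mathfrak m(\{0\})=1,\qquad \mathfrak m(\{\tau\})=q_1.\tag{12}$$

Let $a(s)=\det(sI-A)$, $v(s)=\operatorname{adj}(sI-A)B$ and $b(s)=pv(s)$. The controller canonical form gives a scalar linear function $\zeta$ of $X$ such that

$$X=v(\partial)\zeta,\qquad y=a(\partial)\zeta,\qquad pX=b(\partial)\zeta.\tag{13}$$

The derivatives $\zeta,\dots,\zeta^{(n-1)}$ are linear functions of $X$, and $\zeta\in H^{n+1}_{\rm loc}$.

Let $\lambda_k=\kappa_0k^2\pi^2$, $\phi_k=\sqrt2\sin(k\pi x)$ and $\beta_k=\sqrt2\kappa_0k\pi$. The coefficients $u_k=\int_0^1u\phi_k\,dx$ obey

$$\dot u_k=-\lambda_ku_k+\beta_ku(0,t).\tag{14}$$

From zero initial temperature, $u(x,\cdot)=\theta_x*u(0,\cdot)$. Here $\theta_x$ is the usual boundary heat kernel. It is a nonnegative measure of mass $1-x$, with density $\sum_k\beta_k\phi_k(x)e^{-\lambda_kt}$ for $t>0$ and transform

$$\Theta(x,s)=\frac{\sinh\big((1-x)\sqrt{s/\kappa_0}\big)}{\sinh\sqrt{s/\kappa_0}}=\sum_k\frac{\beta_k\phi_k(x)}{s+\lambda_k}.$$

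For $\zeta$ supported in $[0,\infty)$, define

$$\mathbf P\zeta=\mathcal L\big(a(\partial)\zeta,\ v(\partial)\zeta,\ \theta*b(\partial)\zeta,\ 0\big),$$

and let $P(s)$ be the transfer function of $\mathbf P$.

### C. Thermal modes

Put $\psi_{ik}=\mu_i\phi_k+\int_0^xf_{i3}(x,r)\phi_k(r)\,dr$. Let $(\xi_k,\eta_k)$ solve the Volterra initial value problem

$$\begin{aligned}\eta_k'&=\varepsilon_1\lambda_k\eta_k+c_1\xi_k+\textstyle\int_0^x(f_{11}\eta_k+f_{12}\xi_k)\,dr+\psi_{1k},&\eta_k(0)&=0,\\ \xi_k'&=-\varepsilon_2\lambda_k\xi_k-c_2\eta_k-\textstyle\int_0^x(f_{21}\eta_k+f_{22}\xi_k)\,dr-\psi_{2k},&\xi_k(0)&=0.\end{aligned}\tag{15}$$

Set $q_0z_k=\xi_k(1)+q_1\eta_k(1)$, $\mathcal X_k=(z_k,\xi_k,\eta_k,0,\phi_k,0)$, and

$$h_k=-(\lambda_k+c_0)\big(\xi_k(1)+q_1\eta_k(1)\big)-q_0\bar c\,\xi_k(1).\tag{16}$$

Then $e^{-\lambda_kt}\mathcal X_k$ solves the plant with $q_0U=h_ke^{-\lambda_kt}$. Thus $h_k$ measures the input needed to hold the tip still against the $k$th heat mode. By (9) and (15),

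$$\|\mathcal X_k\|+|h_k|\le M\lambda_ke^{\varepsilon_1\lambda_k}.\tag{17}$$

For each eigenpair $(s_j,d_j)$ of $A_d$, apply (9), (4) and (10) with $y=0$, $X=0$, $d=e^{s_jt}d_j$ and $u=\Theta(\cdot,s_j)qd$. This defines a real linear map $\Pi$ and a row $\Gamma$ such that $\Pi d(t)$ solves the plant with $X=0$ and $q_0U=\Gamma d$. We call $\Pi d$ the *steady motion* and write $\Pi_ud$ for its temperature.

**Lemma 3.** If $X=0$ on $[t_0,\infty)$, then for $t>t_0+\varepsilon_1$

$$\mathcal X=\Pi d+\sum_k\alpha_ke^{-\lambda_kt}\mathcal X_k,\qquad q_0U=\Gamma d+\sum_k\alpha_kh_ke^{-\lambda_kt},\tag{18}$$

where $\alpha_ke^{-\lambda_kt_0}$ are the sine coefficients of $u(\cdot,t_0)-\Pi_ud(t_0)$.

*Proof.* For $t\ge t_0$ we have $y=0$ by (13), and $u=\Pi_ud+\sum\alpha_ke^{-\lambda_kt}\phi_k$. Insert this into (9), (4) and (10). The series converge by (17). ∎

**Lemma 4.** Let $\omega$ be a monic Hurwitz polynomial of degree $n+1$.

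1) $P/\omega$ is the transform of a finite measure $\mathfrak p$ on $[0,\infty)$ with atom $1$ at $0$. Moreover, $1/P$ is the transform of a continuous function $E\in H^n_{\rm loc}(\mathbb R)$, supported in $[0,\infty)$, with $\omega(\partial)E=\mathfrak p^{-1}$. If $\mathcal X(0)=0$, then

$$\zeta(t)=q_0(E*U)(t-\varepsilon_2).\tag{19}$$

2) $P$ is meromorphic. Its only possible poles are simple poles at $-\lambda_k$, with residues

$$\rho_k=\beta_kb(-\lambda_k)h_ke^{\varepsilon_2\lambda_k}.\tag{20}$$

3) $P(s)=q_1s^{n+1}e^{-\tau s}(1+o(1))$ as $s\to\infty$ on the rays $\arg s=\pm3\pi/4$.

*Proof.* See Appendix C. ∎

**Definition 1.** The mode $k$ is *regular* if $b(-\lambda_k)\ne0$ and $h_k\ne0$. For a set $\mathcal K$ of regular modes, let

$$\iota_{\mathcal K}=\limsup_{k\in\mathcal K,\ k\to\infty}\frac{-\log|h_k|}{\lambda_k},\qquad\lambda_{\mathcal K}=\min_{k\notin\mathcal K}\lambda_k .$$

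We set $\iota_{\mathcal K}=-\infty$ if $\mathcal K$ is finite or empty, and $\lambda_{\mathbb N}=\infty$. If all modes are regular, $\iota=\iota_{\mathbb N}$ is the *thermal index*.

## III. Control Design

Choose the set $\mathcal K$ of regular modes to be removed, with $\iota_{\mathcal K}<\infty$. The choice $\mathcal K=\emptyset$ is always allowed. Then choose

$$T>\varepsilon_1+\max\{2\varepsilon_2,\iota_{\mathcal K}\},\qquad 0<\sigma<\lambda_{\mathcal K}.\tag{21}$$

Put $\ell_0=\max\{\varepsilon_2,\iota_{\mathcal K}-\varepsilon_2\}$. Take $\gamma>0$ with $\tau+\ell_0+3\gamma\le T$, and let $\ell=\ell_0+2\gamma$. Finally, take distinct numbers $\nu_0,\dots,\nu_n>\sigma$, different from all $\lambda_k$ and with $P(-\nu_j)\ne0$, and set

$$\omega(s)=\prod_{j=0}^n(s+\nu_j),\qquad Z(s)=\prod_{k:\ \lambda_k\le\sigma}\frac{s+\lambda_k}{s+\nu_0}.$$

Every mode appearing in $Z$ belongs to $\mathcal K$.

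**Lemma 5.** Let $0\le\alpha<\alpha'$, and let $\upsilon_k,\upsilon_k'$ be real sequences of size $O(e^{\alpha\lambda_k})$. There is a real $\varphi\in C_c^\infty(\alpha,\alpha')$ with $\hat\varphi(-\lambda_k)=\upsilon_k$ and $\hat\varphi'(-\lambda_k)=\upsilon'_k$ for all $k$. One can also prescribe $\hat\varphi$ at finitely many other points, if these data are symmetric under conjugation.

*Proof.* See Appendix D. ∎

Let $\chi$ be smooth, equal to $1$ on $(-\infty,\varepsilon_2]$ and to $0$ on $[\varepsilon_2+\gamma,\infty)$. We define $S=\chi E+\varphi$, with $\varphi\in C_c^\infty(\ell_0+\gamma,\ell)$ chosen so that

$$\hat S(-\lambda_k)=0\quad(k\in\mathbb N),\qquad\hat S(s_j)=0\quad(s_j\in\operatorname{spec}A_d),\tag{22}$$

$$\hat S'(-\lambda_k)=1/\rho_k\quad(k\in\mathcal K),\qquad\hat S(-\nu_j)=1/P(-\nu_j)\quad(0\le j\le n).\tag{23}$$

Lemma 5 applies with $\alpha=\ell_0+\gamma$. Indeed, $\widehat{\chi E}$ and its derivative are $O(e^{(\varepsilon_2+\gamma)\lambda_k})$ at $-\lambda_k$. Since $b$ is a polynomial, $|b(-\lambda_k)|$ is bounded away from zero on $\mathcal K$. Hence $1/\rho_k=O(e^{(\ell_0+\gamma)\lambda_k})$ on $\mathcal K$ by (20).

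Up to sign, $S$ will be the closed-loop response of $\zeta$ to a perturbation of (11). It must equal the open-loop response $E$ during the dead time $\varepsilon_2$. Conditions (22) hide the heat modes and the disturbance from the tip. The derivative conditions in (23) make the transient motion of the tip a null control for the modes in $\mathcal K$.

**Lemma 6.** $\omega(\partial)S$ is a finite measure on $[0,\ell]$ with atom $1$ at $0$. The measure $\delta_0-\mathbf PS$ is supported in $[\varepsilon_2,\tau+\ell]$. Its transform $1-\hat SP$ vanishes at every $-\nu_j$ and at $-\lambda_k$ for $k\in\mathcal K$.

*Proof.* The first claim follows from Lemma 4 and the Leibniz rule. Therefore $\mathbf PS=\mathfrak p*\omega(\partial)S$ is a measure. It equals $\delta_0$ on $(-\infty,\varepsilon_2)$, because $S=E$ there.

By (14) and (22), the $k$th coefficient of the temperature $\theta*b(\partial)S$ at time $\ell$ is

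$$\beta_ke^{-\lambda_k\ell}b(-\lambda_k)\hat S(-\lambda_k)=0 .$$

So this temperature vanishes after time $\ell$, as does $S$. Since $\mathcal L$ has memory $\tau$, $\mathbf PS$ vanishes after $\tau+\ell$. The stated zeros follow from (20), (22) and (23). ∎

The control kernels $\mathfrak a$ and $\mathfrak q$ are defined by

$$1+\hat{\mathfrak a}=\frac{\omega\hat S}{Z},\qquad q_0e^{-\varepsilon_2s}\hat{\mathfrak q}=\frac{1-\hat SP}{Z}.\tag{24}$$

By Lemma 6 and (F2), $\mathfrak a$ is a finite real measure on $[0,\ell]$ with no atom at $0$, and $\mathfrak q$ is a finite real measure on $[0,\varepsilon_1+\ell]$. Neither depends on $q$, $G_1$ or $G_2$.

## IV. State Observer

Only the tip state has to be estimated. We use a finite-memory observer of the type in [8]. With the invertible Gramian $G_o=\int_0^\gamma e^{-A^Tr}C^TCe^{-Ar}dr$, let

$$X_o(t)=G_o^{-1}\int_0^\gamma e^{-A^Tr}C^T\Big[CX(t-r)+\int_0^rCe^{A(r'-r)}By(t-r')\,dr'\Big]dr.\tag{25}$$

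The measurements are extended by zero to $t<0$. For $t\ge\gamma$ the bracket equals $Ce^{-Ar}X(t)$ by (5), so $X_o(t)=X(t)$.

Dividing $\omega$ by $a$ and using (13) gives a scalar $k_0$ and a row $k_1$ with $\omega(\partial)\zeta=\dot y+k_0y+k_1X$. The observer output is

$$m=\dot y+k_0y+k_1X_o\in L^2_{\rm loc}[0,\infty),\tag{26}$$

where $\dot y$ is the derivative on $(0,\infty)$. Thus $m=\omega(\partial)\zeta$ for $t\ge\gamma$. If $\mathcal X(0)=0$, this holds for all $t\geq0$.

## V. Output-Feedback Closed-Loop System

### A. Result of the output-feedback control

The controller is

$$V+\mathfrak a*V=m+e_1,\qquad U=-\mathfrak q*V+e_2,\tag{27}$$

with $V=0$ for $t<0$. Nominally $e=(e_1,e_2)=0$. We include $e$ to cover perturbations and arbitrary initial states of the controller.

**Theorem 1.** Let Assumptions 1 and 2 hold. Let $\mathcal K$ be a set of regular modes, possibly empty, with $\iota_{\mathcal K}<\infty$, and let $T,\sigma$ satisfy (21). Let $\mathcal X(0)\in\mathcal H$, let $e\in L^2$ be supported in $[0,t_e]$, with $t_e=0$ if $e=0$, and put $\Omega_0=\|\mathcal X(0)\|+\|e\|_{L^2}$. The closed loop (1)–(7), (25)–(27) has the following properties.

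1) It has a unique solution with $\mathcal X\in C([0,\infty);\mathcal H)$ and $U,V\in L^2_{\rm loc}$.

2) $X(t)=0$ for all $t\ge T+t_e$.

3) For $t>T+t_e+\varepsilon_1$, (18) holds with $\alpha_k=0$ for all $k\in\mathcal K$. For every finite $\lambda\le\lambda_{\mathcal K}$,

$$\|\mathcal X(t)-\Pi d(t)\|\le M\Omega_0e^{-\lambda t},\qquad t\ge0.\tag{28}$$

If $\mathcal K=\mathbb N$, then $\mathcal X(t)=\Pi d(t)$ for all $t\ge T+t_e+\varepsilon_1$.

4) There is a row $\Gamma_V$ such that

$$\|q_0U-\Gamma d\|_{L^2(t,t+1)}+\|V-\Gamma_Vd\|_{L^2(t,t+1)}\le M\Omega_0e^{-\sigma t},\qquad t\geq0 .$$

The constants $M$ may depend on $t_e$ and $\lambda$, but not otherwise on the data.

*Proof.* *1):* Let $m_0$ be the signal (26) produced by $\mathcal X(0)$ with $U=0$. By Lemma 4, $m=m_0+q_0\delta_{\varepsilon_2}*\mathfrak p^{-1}*U$. The closed loop is therefore equivalent to

$$\big(\delta_0+\mathfrak a+q_0\delta_{\varepsilon_2}*\mathfrak p^{-1}*\mathfrak q\big)*V=m_0+e_1+q_0\delta_{\varepsilon_2}*\mathfrak p^{-1}*e_2 .$$

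This is uniquely solvable by (F1). Together with Lemma 1, this also shows that all signals grow at most exponentially. On each bounded interval, $\sup\|\mathcal X\|$ and the $L^2$ norms of $U,V,\dot y$ are at most $M\Omega_0$.

*2):* Let $\zeta_c=\chi_0\zeta$, where $\chi_0$ is smooth, vanishes near $(-\infty,0]$ and equals $1$ on $[\gamma,\infty)$. Define

$$\tilde m=m+e_1-\omega(\partial)\zeta_c,\qquad w=q_0(U-e_2)(\cdot-\varepsilon_2)-\mathbf P\zeta_c .$$

The function $\tilde m$ is supported in $[0,\gamma+t_e]$, and its $L^2$ norm is at most $M\Omega_0$.

The temperature $u^0=u-\theta*b(\partial)\zeta_c$ has boundary value $qd$ at $x=0$ for $t\ge\gamma$. Hence

$$u^0=\Pi_ud+\sum_k\alpha^0_ke^{-\lambda_kt}\phi_k\quad(t\ge\gamma),\qquad|\alpha_k^0|\le M\Omega_0e^{\gamma\lambda_k}.\tag{29}$$

For $t>t_1:=\tau+\gamma+t_e$, (11) and (13) give $w=\mathcal L(0,0,u^0,d)$, that is,

$$w(t)=\Gamma d(t-\varepsilon_2)+\sum_k\alpha_k^0h_ke^{-\lambda_k(t-\varepsilon_2)}.\tag{30}$$

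By (17), the series converges locally uniformly on $(t_1,\infty)$.

By (24), the transformed controller equations are

$$\omega\hat S\,\hat V/Z=\omega\hat\zeta_c+\hat{\tilde m},\qquad-(1-\hat SP)\hat V/Z=P\hat\zeta_c+\hat w .$$

Their solution is

$$\hat V=Z\Big(\frac P\omega\hat{\tilde m}-\hat w\Big),\qquad\hat\zeta_c=-\hat S\hat w-\frac{1-\hat SP}{\omega}\,\hat{\tilde m}.\tag{31}$$

By (22) and (30), $S*w$ vanishes for $t>t_1+\ell$. By Lemma 6 and (F2), $(1-\hat SP)/\omega$ is the transform of a function supported in $[\varepsilon_2,\tau+\ell]$. So both terms of $\zeta_c$ vanish after $t_1+\ell\le T+t_e$. Property 2 follows from (13).

*3):* Lemma 3 applies with $t_0=T+t_e$. By (14) and (29),

$$\alpha_k=\alpha_k^0+\beta_kb(-\lambda_k)\hat\zeta_c(-\lambda_k).$$

Integrating (30) term by term over $(t_1+1,\infty)$ shows that $\hat w$ extends meromorphically. At $-\lambda_k$ it has at most a simple pole, with residue $\alpha_k^0h_ke^{\varepsilon_2\lambda_k}$. Since $\hat\zeta_c$ is entire, we may let $s\to-\lambda_k$ in the second identity of (31). For $k\in\mathcal K$ its last term vanishes by Lemma 6, and (20), (23) give

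$$\hat\zeta_c(-\lambda_k)=-\frac{\alpha_k^0h_ke^{\varepsilon_2\lambda_k}}{\rho_k}=-\frac{\alpha_k^0}{\beta_kb(-\lambda_k)}.$$

Hence $\alpha_k=0$ for $k\in\mathcal K$. For the other modes, $|\alpha_k|\le M\Omega_0e^{\lambda_kt_0}$. With (17), this proves (28) for $t\ge t_0+\varepsilon_1+1$. Earlier times are covered by part 1.

*4):* The estimate for $U$ follows from (18) in the same way. For $V$ we use (31). Let $\mathfrak z$ be the measure with transform $Z$. Call a measure *$\sigma$-stable* if its variation with the weight $e^{\sigma t}$ is finite. This property is preserved by convolution.

Since $\nu_j>\sigma$, the measure $\mathfrak z$ and the inverse transforms of $s^j/\omega$, $j\le n+1$, are $\sigma$-stable. For fixed $s_0,t'$ with $\operatorname{Re}s_0\ge-\sigma$,

$$\mathfrak z*\big(e^{s_0t}1_{t>t'}\big)=Z(s_0)e^{s_0t}+O(e^{-\sigma t}).\tag{32}$$

The function $Z$ vanishes at every $-\lambda_k\ge-\sigma$. Using the mass bound for $\theta_x$ on $[0,1]$ and its series on $(1,\infty)$, we find that $\mathfrak z*\theta_x$ is $\sigma$-stable, uniformly in $x$. The measures in $\mathcal L$ have compact support, so $\mathfrak z*\mathfrak p$ is $\sigma$-stable. This gives the required bound for $\mathfrak z*\mathfrak p*\tilde m$.

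Finally, split $w$ at $t_1+1$. The first part has compact support and $L^2$ norm at most $M\Omega_0$. In the second part, given by (30), the modes with $\lambda_k>\sigma$ sum to $O(\Omega_0e^{-\sigma t})$, and (32) applies to the finitely many other terms. Property 4 follows with $\Gamma_V=-\Gamma Z(A_d)e^{-\varepsilon_2A_d}$. ∎

**Remark 1.** The controller state is the stored recent past of $V$, $y$ and $CX$. An arbitrary square-integrable initial memory acts as a signal $e$ with $t_e=\varepsilon_1+\ell<T$, whose norm is bounded by a constant times that of the memory. So the finite-time conclusions hold for every controller initial state, with this extra time. Plant and controller states are uniformly ultimately bounded, and for $d=0$ the whole loop is exponentially stable with rate $\sigma$. Splitting a general $e$ into pieces of unit length and using time invariance gives

$$\|\mathcal X(t)-\Pi d(t)\|\le Me^{-\sigma t}\|\mathcal X(0)\|+M\sup_j\|e\|_{L^2(j,j+1)}.$$

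**Remark 2.** Like the law of [1], the controller uses the derivative of a boundary trace. For $H^1$ data this derivative is only square integrable. We therefore bound $U$ in local $L^2$ norms, whereas [1] states a pointwise bound. After the transient, (18) gives a pointwise bound as well. Both laws cancel the reflection at $x=1$, and we claim no robustness to unmodeled delays; see [19].

### B. Optimality

A *causal controller* is any rule that produces $U\in L^2_{\rm loc}$ from the three measurements $Y=(y,CX,u(0,\cdot))$ of [1], with $U|_{[0,t]}$ depending only on $Y|_{[0,t]}$. It may be nonlinear or time-varying. By (19), the closed loop is uniquely solvable in steps of length $\varepsilon_2$. The controller has *finite gain* if for each $t$ there is $M_t$ with $\|U\|_{L^2(0,t)}\le M_t\|Y\|_{H^1(0,t)}$. The law (27) with $e=0$ has finite gain.

**Theorem 2.** Fix a causal controller, and consider all initial states in $\mathcal H$ with $d(0)=0$.

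1) If mode $k$ is not regular, then $e^{\lambda_kt}\|\mathcal X(t)\|\not\to0$ for some initial state.

2) If $E(\varepsilon_2)\ne0$ and $X=0$ on $[T,\infty)$ for all initial states, then $T\ge\varepsilon_1+2\varepsilon_2$.

3) Suppose $\mathcal X=0$ on $[T,\infty)$ for all initial states, where $T\ge\varepsilon_1$. Then all modes are regular. If $E(\varepsilon_2)\ne0$, then $T\ge2\tau$. If the controller has finite gain, then $T\ge2\varepsilon_1+\iota$.

*Proof.* See Appendix E. ∎

**Corollary 1.** Under Assumptions 1 and 2, the following hold.

1) The tip can be brought exactly to rest in any time greater than $\varepsilon_1+2\varepsilon_2$. This threshold is optimal if $E(\varepsilon_2)\neq0$.

2) If $k_*$ is the first mode that is not regular, the best exponential rate of $\mathcal X-\Pi d$ over all causal controllers is $\lambda_{k_*}$, and it is attained. If all modes are regular, every rate is attained. In both cases the same controller achieves the tip regulation in 1).

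3) A finite-gain causal controller achieving $\mathcal X=\Pi d$ after a fixed finite time, for all initial states, exists if and only if all modes are regular and $\iota<\infty$. Every settling time greater than

$$T_*=2\varepsilon_1+\max\{2\varepsilon_2,\iota\}$$

is then achieved by (27). If $E(\varepsilon_2)\ne0$ or $\iota\ge2\varepsilon_2$, no finite-gain causal controller achieves a time below $T_*$.

*Proof.* Apply Theorem 1 with $\mathcal K=\emptyset$, with an initial segment of regular modes, and with $\mathcal K=\mathbb N$, respectively. The converse statements follow from Theorem 2. Its restriction $T\geq\varepsilon_1$ is harmless, because a settling time can be increased and $T_*>\varepsilon_1$. ∎

## VI. Application

### A. Checking the conditions

**Proposition 1.**

1) With all other coefficients fixed, $E(\varepsilon_2)\ne0$ for all $c_0$ outside a discrete subset of $\mathbb R$.

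2) If $\mu_1(0)\ne0$, then

$$h_k=-\frac{\sqrt2\,\pi q_1\mu_1(0)\,k}{\varepsilon_1^2\lambda_k}\,e^{\varepsilon_1\lambda_k}\big(1+O(\lambda_k^{-1})\big).$$

If also $p\ne0$, all but finitely many modes are regular, and $\iota_{\mathcal K}=-\varepsilon_1$ for every infinite set $\mathcal K$ of regular modes.

*Proof.* See Appendix F. ∎

### B. The turbine blade

The blade model of [1] has $n=1$ and $\varepsilon_1=\varepsilon_2=\sqrt\epsilon$. In the notation of that paper, assume $I_0S_0\mathcal Q_1\ne0$ and $\mathcal Q_2\ne\pm\sqrt\epsilon$. After constant rescalings of $\eta$ and $U$, the model has the form (1)–(7) and satisfies Assumption 2, with $p\ne0$ and $\mu_1(0)\ne0$.

The tip can therefore be held exactly at rest after any time greater than $3\sqrt\epsilon$, whatever the thermal diffusivity. After any time greater than $4\sqrt\epsilon$, the whole state can be made to differ from the steady motion only by the finitely many modes with $h_k=0$. If there are none, it equals the steady motion. Outside a discrete set of values of the disk damping, no causal controller settles the tip before $3\sqrt\epsilon$ or the whole state before $4\sqrt\epsilon$.

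### C. Plants whose settling time is set by the heat equation

Take $n=1$, $p\ne0$ and $c_0+q_0\bar c\ge0$. Let $c_1,c_2,\mu_1,\mu_2$ and all $f_{ij}$ vanish, except

$$f_{23}(x,r)=(x-\tfrac12)_+^2\,N(r-\vartheta).$$

Here $N\in C^1$ is the convolution of three copies of the indicator of $(-r_0,r_0)$, $r_0=\sqrt2/20$, and $\vartheta\in(0.22,0.28)$ is irrational. Since $N(\cdot-\vartheta)$ is supported in $(0,\frac12)$, (15) and (16) give

$$h_k=\sqrt2(\lambda_k+c_0+q_0\bar c)\sin(k\pi\vartheta)\Big(\frac{2\sin k\pi r_0}{k\pi}\Big)^3\int_{1/2}^1(x-\tfrac12)^2e^{-\varepsilon_2\lambda_k(1-x)}dx .$$

All modes are regular. Since $r_0$ is a quadratic irrational, $|\sin k\pi r_0|\ge1/(Mk)$. Hence

$$\iota=\limsup_k\frac{-\log|\sin k\pi\vartheta|}{\lambda_k}=\limsup_j\frac{\log Q_{j+1}}{\kappa_0\pi^2Q_j^2},$$

where $Q_j$ are the continued-fraction denominators of $\vartheta$. This is the quantity that appears in [17], and a suitable choice of partial quotients gives it any value in $[0,\infty]$. So $T_*$ takes every value in $(2\tau,\infty)$ as an exact infimal settling time. When $\iota=\infty$, the tip settles in finite time and every exponential rate is attainable, but no finite-gain controller settles the whole state in a fixed finite time.

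## VII. Conclusion

For the plants of [1], a time-invariant finite-memory output feedback regulates the tip exactly in finite time, with no condition on the heat modes. The numbers $b(-\lambda_k)$ and $h_k$ determine the best decay rate of the whole state, and whether finite-gain feedback can settle it in finite time. We have not decided whether the threshold times themselves are attained, nor found the optimal times for all the exceptional plants with $E(\varepsilon_2)=0$. Robustness to model errors also remains open.

## Appendix

### A. Proof of Lemma 1

Consider a scalar transport equation on $(0,1)\times(0,t_0)$ with $H^1$ initial data, compatible $H^1$ inflow data, and a source in $L^2(0,t_0;H^1)$. Its solution is in $C([0,t_0];H^1)$ and its outflow trace is in $H^1(0,t_0)$, with norms bounded by those of the data. This is the $L^2$ estimate along characteristics, applied to the solution and to its $x$-derivative, whose inflow value is given by the equation. With the norm $|g(0)|+\|\dot g\|_{L^2}$ for traces, the constants are uniform for small $t_0$.

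Let $t_0<\min\{\varepsilon_1,\varepsilon_2\}$. Evaluate all undifferentiated terms on the right of (2), (3) at a given $\tilde{\mathcal X}\in C([0,t_0];\mathcal H)$. Since the coefficients are $C^1$, these sources have $L^2(0,t_0;H^1)$ norm at most $M\sqrt{t_0}\sup\|\tilde{\mathcal X}\|$.

The outflow traces $\xi(0,\cdot)$ and $\eta(1,\cdot)$ depend only on the initial data and the sources. They determine $X,z\in H^1$, then the inflow data (4), and then $\xi,\eta$. The function $u-(1-x)(qd+pX)$ solves the Dirichlet heat equation with $H_0^1$ initial data and an $L^2$ source. It therefore lies in $C([0,t_0];H^1_0)\cap H^1(0,t_0;L^2)$.

The resulting affine map $\tilde{\mathcal X}\mapsto\mathcal X$ has Lipschitz constant $M\sqrt{t_0}$. It is a contraction for small $t_0$, independently of the data. Iterating in time proves the lemma. ∎

### B. Proof of Lemma 2

Let $J(x)=\operatorname{diag}(\delta_{-\varepsilon_2x},\delta_{\varepsilon_1x})$. Integration of (8) along characteristics gives

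$$W(x)=J(x)*W(0)+\int_0^xJ(x-r)*\Big[\Sigma(r)W(r)+\int_0^rF(r,r')W(r')\,dr'+\Psi(r)\Big]dr.\tag{A.1}$$

Define $R$ by

$$R(x,r)=J(x-r)+\int_r^xJ(x-r')*\Big[\Sigma(r')R(r',r)+\int_r^{r'}F(r',r'')R(r'',r)\,dr''\Big]dr'.$$

The $j$th term of the successive approximations has variation at most $M^{j+1}(x-r)^j/j!$ and is supported in $[-\varepsilon_2(x-r),\varepsilon_1(x-r)]$. So the series converges, and by Fubini's theorem (9) solves (A.1).

For a point $(x,t)$, equation (A.1) is closed on the triangle

$$\{(r,t'):\ 0\le r\le x,\ \ t-\varepsilon_1(x-r)\le t'\le t+\varepsilon_2(x-r)\}.$$

Gronwall's inequality in $r$ gives uniqueness there. For $t\ge\varepsilon_1$ the triangle lies in $t'\ge0$, which proves (9).

Let $I_1=\operatorname{diag}(1,0)$, and let $L(x,r)$ be the atom of $R(x,r)$ at $-\varepsilon_2(x-r)$. The term with $F$ contributes no mass there, because $r''<r'$ almost everywhere. Hence

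$$L(x,r)=I_1+\int_r^xI_1\Sigma(r')L(r',r)\,dr'.$$

Since $I_1\Sigma I_1=0$, the unique solution is $L=I_1$. The right end is treated in the same way. ∎

### C. Proof of Lemma 4

*1):* The polynomials $v$ and $b$ have degree at most $n-1$. Therefore

$$\mathbf P\zeta=\mathfrak m*\zeta^{(n+1)}+\sum_{j\le n}\mathfrak p_j*\zeta^{(j)}$$

with finite measures $\mathfrak p_j$ on $[0,\infty)$. The functions $s^j/\omega$, $j\le n$, and $s^{n+1}/\omega-1$ are transforms of integrable functions. So $\mathfrak p-\mathfrak m$ is an integrable function, and $\mathfrak p(\{0\})=1$ by (12).

Let $E$ be the convolution of $\mathfrak p^{-1}$ with the inverse transform of $1/\omega$. Its derivatives up to order $n$ are locally bounded functions. A solution from rest extends by zero to $t<0$. Then (11) holds on $\mathbb R$ and reads $\mathbf P\zeta=q_0U(\cdot-\varepsilon_2)$, which gives (19).

*2):* The measures in $\mathcal L$ have entire transforms. The $L^2$-valued function $\Theta(\cdot,s)$ has only simple poles, at $-\lambda_k$, with residues $\beta_k\phi_k$. Finally, $\mathcal L(0,0,e^{-\lambda_kt}\phi_k,0)=h_ke^{-\lambda_k(t-\varepsilon_2)}$. This gives (20).

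*3):* On the two rays, $\Theta$ is bounded uniformly in $x$, and the transforms of the measures in $\mathcal L$ are $O(|e^{-\tau s}|)$. Hence $P=s^{n+1}\hat{\mathfrak m}+O(|s^ne^{-\tau s}|)$. By (12) and dominated convergence, $e^{\tau s}\hat{\mathfrak m}(s)\to q_1$. ∎

### D. Proof of Lemma 5

Let

$$\Delta(s)=\prod_k\Big(1+\frac s{\lambda_k}\Big)=\frac{\sinh\sqrt{s/\kappa_0}}{\sqrt{s/\kappa_0}},\qquad\Delta_k(s)=\frac{\Delta(s)}{1+s/\lambda_k}.$$

Both are bounded in modulus by $e^{\sqrt{|s|/\kappa_0}}$. Direct computation gives $|\Delta_k(-\lambda_k)|=1/2$, and Cauchy's estimate gives $|\Delta_k'(-\lambda_k)|\le Me^{\pi k}$.

Take a function $\varrho\ge0$ of Gevrey class $3/2$, with integral one and support in $[t_-,t_+]\subset(\alpha,\alpha')$. Choose this interval so short that $\hat\varrho$ does not vanish at the finitely many additional points. Repeated integration by parts gives, for some $c>0$,

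$$|\hat\varrho(s)|\le Me^{-c|s|^{2/3}}H(s),\qquad H(s)=\max\{e^{-t_-\operatorname{Re}s},e^{-t_+\operatorname{Re}s}\}.$$

Positivity gives $\hat\varrho(-\lambda_k)\ge e^{t_-\lambda_k}$ and $|\hat\varrho'(-\lambda_k)|\le t_+\hat\varrho(-\lambda_k)$.

The function $\hat\varrho(s)\Delta_k(s)^2\big(r_k+r_k'(s+\lambda_k)\big)$ has double zeros at $-\lambda_j$ for $j\ne k$. Choose real $r_k,r_k'$ so that its value and derivative at $-\lambda_k$ are $\upsilon_k$ and $\upsilon_k'$. The preceding bounds give

$$|r_k|+|r_k'|\le Me^{\pi k-(t_--\alpha)\lambda_k}.$$

The sum over $k$ is therefore entire and bounded by

$$M(1+|s|)\,e^{2\sqrt{|s|/\kappa_0}-c|s|^{2/3}}H(s).$$

To match the additional values, add $\hat\varrho\Delta^2$ times a real interpolation polynomial. This does not change the data at $-\lambda_k$. The result is $O((1+|s|)^{-j}H(s))$ for every $j$. By the Paley–Wiener theorem, it is the transform of a real smooth function supported in $[t_-,t_+]$. ∎

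### E. Proof of Theorem 2

We first show that an initial state can imitate any input on $(0,\varepsilon_1)$.

**Claim.** For every $f\in L^2(0,\varepsilon_1)$, extended by zero, there is $\mathcal X^f\in\mathcal H$ whose solution with input $f$ has $y=0$, $X=0$, $u=0$, $d=0$ for all $t\ge0$.

Let $y\in H^1(\mathbb R)$ have compact support in $(-\infty,0]$. Define $W$, $z$, $U$ by (9), (4), (10), with $X=0$, $u=0$, $d=0$. Then $W(x,\cdot)$ is bounded in $H^1(\mathbb R)$, and $W_x\in L^2((0,1)\times\mathbb R)$ by (8). The transport estimate of Appendix A, started at a time when $W=0$, gives $W\in C(\mathbb R;H^1)$. Since $y=0$ for $t\ge0$, we obtain a solution of the plant on $t\ge0$. Its input vanishes for $t>\varepsilon_1$.

Put $g(t)=\dot y(-t)$, so that $y(-t)=-\int_0^tg$. For $0<t<\varepsilon_1$ we have $q_0U(\varepsilon_1-t)=(\mathfrak n*g)(t)$, where $\mathfrak n$ is the image of $\mathfrak m$ under $r\mapsto\tau-r$, plus a bounded function. By (12), its atom at $0$ is $q_1\ne0$. By (F1) we can choose $g$ on $(0,\varepsilon_1)$ so that $U=f$. This proves the claim.

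*1):* Suppose $b(s)=(s+\lambda_k)b_1(s)$. Then $u_k-\beta_kb_1(\partial)\zeta$ is a nonzero bounded linear functional of the state. By (14), it evolves as a multiple of $e^{-\lambda_kt}$ for every input, which gives the assertion.

Suppose instead that $h_k=0$. Then $e^{-\lambda_kt}\mathcal X_k$ is a solution with zero input and zero measurements. The closed-loop solutions from $0$ and from $\mathcal X_k$ differ exactly by this solution, so they cannot both be $o(e^{-\lambda_kt})$.

*2):* Suppose $T<\tau+\varepsilon_2$. Take $0<\gamma'<\min\{\varepsilon_1,\varepsilon_2\}$ such that $T\le\tau+\varepsilon_2-\gamma'$ and $E$ has no zero on $[\varepsilon_2-\gamma',\varepsilon_2]$. Let $f$ be the indicator of $(\varepsilon_1-\gamma',\varepsilon_1)$. Compare the closed-loop solutions from $0$ and from $-\mathcal X^f$, marked by superscripts $0$ and $1$. By the claim and (19),

$$\zeta^1-\zeta^0=q_0\big(E*(U^1-U^0+f)\big)(\cdot-\varepsilon_2).$$

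If $U^1=U^0$ on $[0,t]$, then the measurements, and hence the inputs, agree up to time $\min\{t,\varepsilon_1-\gamma'\}+\varepsilon_2$. By induction, $U^1=U^0$ on $[0,\tau-\gamma']$. Consequently

$$(\zeta^1-\zeta^0)(\tau+\varepsilon_2-\gamma')=q_0\int_{\varepsilon_2-\gamma'}^{\varepsilon_2}E(r)\,dr\ne0,$$

a contradiction. This argument uses only the initial states $0$ and $-\mathcal X^f$.

*3):* All modes are regular by part 1. Let

$$f_k=-\frac{h_k}{q_0}e^{-\lambda_kt}1_{(0,\varepsilon_1)},\qquad U_k=\frac{h_k}{q_0}e^{-\lambda_kt}1_{(\varepsilon_1,\infty)}.$$

The solution from $\mathcal X_k+\mathcal X^{f_k}$ with input $U_k$ has $X=0$ and zero measurements. Consider the closed-loop solutions from $0$, from $-\mathcal X^f$ and from $\mathcal X_k+\mathcal X^{f_k}$. In each case $\zeta$ and the measurements are those of the plant started from rest, with the respective inputs $\bar U=U$, $U+f$ and $U-U_k$.

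*The tip must stop by time $T-\varepsilon_1$.* In these three cases $\zeta$ is supported in $[0,T]$, and $U=0$ after $T$ by (1). The identity $P\hat\zeta=q_0e^{-\varepsilon_2s}\hat{\bar U}$ extends meromorphically. On the rays $\arg s=\pm3\pi/4$ we have $\hat{\bar U}=O(|e^{-Ts}|)$, because $T\ge\varepsilon_1$. By part 3 of Lemma 4, $e^{(T-\varepsilon_1)s}\hat\zeta(s)$ is bounded on these rays.

This function has exponential type and is also bounded on the imaginary axis. The rays divide the left half-plane into three sectors of opening less than $\pi$. By the Phragmén–Lindelöf principle, the function is bounded in the left half-plane. The Paley–Wiener theorem gives

$$X=0\quad\text{on }[T-\varepsilon_1,\infty).\tag{A.2}$$

If $E(\varepsilon_2)\ne0$, the proof of part 2 now yields $T-\varepsilon_1\ge\varepsilon_1+2\varepsilon_2$, that is, $T\ge2\tau$.

*The thermal bound.* Assume finite gain, and start from $\mathcal X_k+\mathcal X^{f_k}$. By Lemma 4, $U=0$ on $[0,\varepsilon_2]$, and

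$$\|U\|_{L^2(0,t+\varepsilon_2)}\le M\big(\|U\|_{L^2(0,t)}+\|U_k\|_{L^2}\big),$$

where $M$ depends on $t$ but not on $k$. After finitely many steps we obtain

$$\sup_{[0,T]}|X|\le M\|U_k\|_{L^2}\le M|h_k|e^{-\varepsilon_1\lambda_k}.$$

We have $u_k(0)=1$ and $u_k(T)=0$. By (14) and (A.2),

$$e^{-\lambda_kT}=\beta_k\Big|\int_0^{T-\varepsilon_1}e^{-\lambda_k(T-t)}pX(t)\,dt\Big|\le M|h_k|e^{-2\varepsilon_1\lambda_k}.$$

Taking logarithms and letting $k\to\infty$ gives $\iota\le T-2\varepsilon_1$. ∎

### F. Proof of Proposition 1

*1):* By (10), $P=(s-c_0)P_1-P_2$ with $P_1,P_2$ independent of $c_0$. By (12), $P_1=s^n(1+o(1))$ and $P_2=O(s^n)$ as $\operatorname{Re}s\to\infty$, uniformly in $\operatorname{Im}s$. So in a fixed right half-plane $P=P_1\cdot(s-c_0-P_3)$, with $P_3$ and $P_3'$ bounded. The inversion integral

$$E(\varepsilon_2)=\frac1{2\pi i}\int\frac{e^{\varepsilon_2s}}{P(s)}\,ds,$$

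taken along a vertical line far to the right, converges absolutely and locally uniformly in $c_0\in\mathbb C$. Thus $E(\varepsilon_2)$ is an entire function of $c_0$.

Let $c_0$ be large and positive. By Rouché's theorem, $P$ has exactly one zero in $\operatorname{Re}s\ge c_0/2$. It is simple and equals $c_0+O(1)$. The residue of the integrand there has modulus at least $c_0^{-n}e^{\varepsilon_2c_0}/M$. On the line $\operatorname{Re}s=c_0/2$ we have $|s-c_0|=|s|$, so $|P|\ge|s|^{n+1}/4$ and the integral is $O(e^{\varepsilon_2c_0/2})$. Shifting the contour to this line shows that $E(\varepsilon_2)\ne0$ for large $c_0$. The zeros of a nonzero entire function form a discrete set.

*2):* Write $\lambda=\lambda_k$ and $(\tilde\xi,\tilde\eta)=e^{-\varepsilon_1\lambda x}(\xi_k,\eta_k)$. In (15), the diagonal terms become $0$ for $\tilde\eta$ and $-\tau\lambda\tilde\xi$ for $\tilde\xi$. The integral kernels acquire the factor $e^{-\varepsilon_1\lambda(x-r)}$, and the sources become $e^{-\varepsilon_1\lambda x}\psi_{ik}$.

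Since $|\psi_{ik}(x)|\le Mkx$, the sources have $L^1$ norm $O(k\lambda^{-2})$. Gronwall's inequality gives $\sup(|\tilde\xi|+|\tilde\eta|)=O(k\lambda^{-2})$. The integral terms are then $O(k\lambda^{-3})$. Because of the damping $-\tau\lambda$, so are $\|\tilde\xi\|_{L^1}$ and $\tilde\xi(1)$. Finally, $\psi_{1k}=\sqrt2\pi k\mu_1(0)x+O(kx^2+k^3x^3)$, so

$$\tilde\eta(1)=\int_0^1e^{-\varepsilon_1\lambda x}\psi_{1k}\,dx+O(k\lambda^{-3})=\frac{\sqrt2\pi k\mu_1(0)}{\varepsilon_1^2\lambda^2}+O(k\lambda^{-3}).$$

Substitution in (16) gives the formula. If $p\ne0$, controllability of $(A,B)$ implies that $b$ is a nonzero polynomial, so it has finitely many zeros. ∎
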